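\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lsk}{L^2_{skew}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title[Finite Element Limits]{Optimal $L^2$-Control in Coefficients\\ for a Linear Elliptic Equation:\\ Which Solutions Are Finite Element Limits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear elliptic equation whose matrix has a skew-symmetric part in $L^2$ can have many weak solutions. We determine which of them are weak limits of piecewise linear finite element solutions when the discrete matrices converge in $L^2$. The answer is the same for every shape-regular sequence of meshes of a polyhedral domain. In dimension $N\ge3$ the limits are exactly the solutions that satisfy the energy inequality. In the plane they are exactly those that satisfy a local energy inequality, which is a strictly stronger condition. Horsin, Kogut and Wilk expected such a discretization to select a variational solution. For general $L^2$-matrices this fails in every dimension $N\ge2$: with a fixed matrix, exact integration and a smooth nonnegative source, a subsequence of the discrete solutions can converge to a function that takes negative values. We also identify the limit of the discretized optimal control problem in coefficients when the control constraint is imposed with a slowly vanishing tolerance.
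\end{abstract}

\maketitle

The subject of this paper is the finite element discretization of the optimal control problem (OCP)
\begin{equation}\label{ocp}
\left\{
\begin{array}{c}
\displaystyle\text{Minimize } I(A,y)=\|y-y_d\|^2_{L^2(\Omega)}+\int_\Omega S\nabla y\cdot\nabla y\,dx\\[1ex]
\text{subject to }\ -\dv(A\nabla y)=f\ \text{ in }\Omega,\quad y\in H^1_0(\Omega),\\[.5ex]
A=S+C\in\mathfrak A_{ad},
\end{array}
\right.
\end{equation}
which was studied by Horsin and Kogut \cite{HK0,HK} and by Horsin, Kogut and Wilk \cite{HKW}. The symmetric part $S$ of the control is bounded and uniformly positive. The skew-symmetric part $C$ is only square integrable.

Zhikov \cite{Zh} discovered that the state equation can have more than one weak solution. The solutions obtained by approximating $A$ with bounded matrices are called variational, and he showed that there can be others. Uniqueness holds if $\exp(\gamma|C|)$ is integrable for some $\gamma>0$ (Surnachev \cite{Su}, extending \cite{Zh}). Without uniqueness, one needs to know which solutions a computation can produce. A matrix projected onto a mesh is bounded, so it is natural to think that a direct discretization leads to a variational solution. This is suggested in the introduction of \cite{HK0}, and it is stated as an unproved expectation in \cite[Section~5]{HKW}, where it underlies the comparison of computations in perforated and unperforated domains.

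Our main result, Theorem~\ref{main}, describes all the limits. Fix any shape-regular sequence of meshes of a polyhedral domain. Use piecewise linear states and piecewise constant matrices $A_h\to A$ in $L^2$, with uniformly elliptic and bounded symmetric parts. If $N\ge3$, then a weak solution $y$ is the weak limit of the discrete solutions for some choice of $A_h$ if and only if
\begin{equation}\label{EI}
\int_\Omega S\nabla y\cdot\nabla y\,dx\le\langle f,y\rangle .
\end{equation}
If $N=2$, the necessary and sufficient condition is
\begin{equation}\label{LEI}
\int_\Omega \phi\,S\nabla y\cdot\nabla y\,dx+\int_\Omega y\,A\nabla y\cdot\nabla\phi\,dx\le\langle f,\phi y\rangle
\end{equation}
for all Lipschitz functions $\phi\ge0$ such that $y\nabla\phi$ is bounded. Nothing is assumed about the singularities of $C$. The proof takes up Sections~\ref{S2}--\ref{S4}.

In Section~\ref{S5} we keep the matrix fixed and integrate it exactly. We show that, for a generic pair $(C,y)$ of the above kind, $y$ is still the limit of a subsequence of the Galerkin solutions. It follows that for general $L^2$-matrices the expectation of \cite{HKW} fails in every dimension $N\ge2$. The limit can take negative values although $f\ge0$. It can also be non-variational when the convergence is strong and the energy equality holds. These matrices come from a category argument, and we make no claim about the particular matrices used in the experiments of \cite{HKW}. In Section~\ref{S6} we return to the OCP and find the limit of its discretization when the control constraint is imposed with a slowly vanishing tolerance.

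The mechanism is the following. A bounded skew-symmetric matrix satisfies $\int C\nabla y\cdot\nabla\psi(y)\,dx=0$ for every Lipschitz function $\psi$, and these identities give the maximum principle. In a finite element space only $\psi(y)=y$ is an admissible test function. Two elements with a common edge can in fact exchange energy through a flux that no test function detects (Lemma~\ref{transfer}). This moves energy between different levels of $y$ at the scale of the mesh. For $N\ge3$ energy can also be carried over long distances, along thin wires held at high potentials. In the plane it cannot.

We mention the closest earlier work and the sources of the tools. Antil and Salgado \cite{AS} proved convergence of finite elements for coefficients in BMO. Guermond \cite{Gu} showed, by a discrete commutator estimate, that finite element limits for the Navier--Stokes equations satisfy a local energy inequality. Our proof that \eqref{LEI} is necessary follows his idea, but we know of no earlier converse statement. Thin fibres were used to produce long-range interactions by Camar-Eddine and Seppecher \cite{CS}, and the absence of such effects in the plane is studied in \cite{BC}. The junctions of our wires are point singularities of the type found in \cite{Zh}. The redistribution over vertex patches in Section~\ref{S3} is modelled on flux equilibration \cite{BS}. The change of variables in Section~\ref{S5} is borrowed from approximate cloaking \cite{KSVW}, and the planar example there was suggested by the self-similar fillings of Wenger and Young \cite{WY}.

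\section{Notation and Preliminaries}\label{S1}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected Lipschitz polyhedron. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\|y\|=\|\nabla y\|_2$ for that of $H^1_0(\Omega)$, and $\|\cdot\|_{-1}$ for the dual norm. Integrals are over $\Omega$ unless indicated otherwise. We represent $f\in H^{-1}(\Omega)$ as $f=-\dv F$ with $F\in L^2(\Omega;\R^N)$.

Fix $0<\alpha\le\beta$. Throughout, $A=S+C$, where $S$ belongs to the set $\mathfrak M_\alpha^\beta$ of measurable symmetric matrices with $\alpha\,\Id\le S\le\beta\,\Id$, and $C$ belongs to the space $\Lsk$ of square integrable skew-symmetric matrices. A \emph{weak solution} for $(A,f)$ is a function $y\in H^1_0(\Omega)$ such that $\int A\nabla y\cdot\nabla\varphi=\langle f,\varphi\rangle$ for all $\varphi\in C_0^\infty(\Omega)$.

As in \cite{Zh,HK}, $D(C)$ denotes the set of $y\in H_0^1(\Omega)$ for which the functional $\varphi\mapsto\int C\nabla y\cdot\nabla\varphi$ extends continuously from $C_0^\infty(\Omega)$ to $H^1_0(\Omega)$. The extension is written $[y,\varphi]_C$. It is still given by the integral if $\varphi$ is Lipschitz and vanishes on $\partial\Omega$, because $\nabla\varphi$ is then a bounded a.e.\ limit of gradients of test functions. A weak solution lies in $D(C)$ and satisfies
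\begin{equation}\label{energy}
\int S\nabla y\cdot\nabla y+[y,y]_C=\langle f,y\rangle .
\end{equation}

\begin{definition}
Let $y\in D(C)$, and let $\mathcal L(y)$ be the set of Lipschitz functions $\phi$ on $\overline\Omega$ such that $y\nabla\phi\in L^\infty$. The \emph{local defect} of $y$ is
\[
\mu_{C,y}(\phi)=[y,\phi y]_C-\int y\,C\nabla y\cdot\nabla\phi,\qquad\phi\in\mathcal L(y).
\]
\end{definition}

We have $\mu_{C,y}(1)=[y,y]_C$. For a weak solution, \eqref{LEI} says that $\mu_{C,y}(\phi)\ge0$. By skew-symmetry,
\begin{equation}\label{bdd}
D(C+C_0)=D(C),\quad\mu_{C+C_0,y}=\mu_{C,y}\qquad\text{for bounded }C_0\in\Lsk .
\end{equation}

\begin{definition}
A weak solution $y$ for $(A,f)$ is \emph{variational} if it is the weak limit in $H^1_0(\Omega)$ of the solutions for $(A_k,f)$, where the $A_k=S_k+C_k$ are bounded, $S_k\in\mathfrak M_\alpha^\beta$, and $A_k\to A$ in $L^2$.
\end{definition}

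Put $y^-=\max\{-y,0\}$. Testing the approximating equations with the negative parts of their solutions, we see that every variational solution satisfies
\begin{equation}\label{neg}
\int S\nabla y^-\cdot\nabla y^-+\langle f,y^-\rangle\le0 .
\end{equation}
In particular, it is nonnegative if $f\ge0$.

The parameter $h$ runs through a sequence tending to $0$. We fix conforming simplicial meshes $\mathcal T_h$ of $\Omega$ whose elements $K$ have diameters $h_K\le h$. We assume only shape regularity: the ratio of $h_K$ to the inradius of $K$ is bounded uniformly in $K$ and $h$. Then each vertex lies in a bounded number of elements, which form its \emph{star}, and these elements have comparable diameters. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions. We denote by $\lambda_p$ the hat function of a vertex $p\in\overline\Omega$, by $\mathcal I_h$ nodal interpolation, and by $\Pi_h$ averaging over elements. Constants $c$ never depend on $h$ or on the auxiliary parameters chosen within a proof.

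Two elements are \emph{neighbours} if they intersect. Let $\omega_K$ be the union of the elements that can be reached from $K$ in at most ten steps between neighbours. Write $|X|_E=(|E|^{-1}\int_E|X|^2)^{1/2}$, and let $\osc_hX$ equal the minimum of $|X-a|_{\omega_K}$ over constants $a$ on each $K$. We regard $|X|_K$, $|X|_{\omega_K}$ and $\osc_hX$ as piecewise constant functions. For every $X\in L^2$,
\begin{equation}\label{osc}
\osc_hX\to0,\qquad |X|_{\omega_K}\to|X|\qquad\text{in }L^2(\Omega).
\end{equation}
Indeed, both operations are sublinear and uniformly bounded in $L^2$, and \eqref{osc} is clear for $X\in C(\overline\Omega)$.

For a piecewise constant $u\ge0$, let $\mathsf Mu$ equal on $K$ the maximum of $u$ over the neighbours of $K$. Then $\|\mathsf Mu\|_q\le c_0\|u\|_q$ for $q=1,2$. Following Rubio de Francia's iteration, put $\widehat u=\sum_{k\ge0}(2c_0)^{-k}\mathsf M^ku$. Then
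\begin{equation}\label{hat}
u\le\widehat u,\qquad\|\widehat u\|_q\le2\|u\|_q\quad(q=1,2),\qquad\mathsf M\widehat u\le2c_0\widehat u .
\end{equation}
Thus $\widehat u$ has comparable values on neighbouring elements.

\section{Setting of the Discrete Problem}\label{S2}

Let $Y_h(A,f)$ be the unique function $y_h\in V_h$ such that
\begin{equation}\label{gal}
\int A\nabla y_h\cdot\nabla\varphi=\langle f,\varphi\rangle\qquad\forall\,\varphi\in V_h .
\end{equation}
It depends on $A$ only through $\Pi_hA$. It is continuous in $(A,f)$ and linear in $f$, and
\begin{equation}\label{stab}
\int S\nabla y_h\cdot\nabla y_h=\langle f,y_h\rangle,\qquad\|y_h\|\le\alpha^{-1}\|f\|_{-1}.
\end{equation}

\begin{definition}
A weak solution $y$ for $(S+C,f)$ is \emph{dissipative} if
\begin{itemize}
\item $[y,y]_C\ge0$, in the case $N\ge3$;
\item $\mu_{C,y}(\phi)\ge0$ for all nonnegative $\phi\in\mathcal L(y)$, in the case $N=2$.
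\end{itemize}
These are the conditions \eqref{EI} and \eqref{LEI}, respectively.
\end{definition}

\begin{theorem}\label{main}
Let $S\in\mathfrak M_\alpha^\beta$, $C\in\Lsk$, $A=S+C$, and $f\in H^{-1}(\Omega)$.
\begin{enumerate}
\item[(a)] Suppose that, along a subsequence, $A_h=S_h+C_h\to A$ in $L^2$, where $S_h\in\mathfrak M_\alpha^\beta$ and $C_h\in\Lsk$, and that $Y_h(A_h,f)\rightharpoonup y$ in $H^1_0(\Omega)$. Then $y$ is a dissipative solution for $(A,f)$.
\item[(b)] Let $y$ be a dissipative solution for $(A,f)$. Then there are piecewise constant matrices $C_h\to C$ in $\Lsk$ such that
\[
Y_h(\Pi_hS+C_h,f)\rightharpoonup y\quad\text{in }H^1_0(\Omega)
\]
along the whole sequence. The convergence is strong if and only if $[y,y]_C=0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{closed}
The last assertion of (b) follows from \eqref{energy} and \eqref{stab}. For the rest, fix $S$ and put
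\[
\mathrm d_h(C,f,y)=\inf\big\{\|C_h-C\|_2+\|Y_h(S+C_h,f)-y\|_2\big\},
\]
where $C_h\in\Lsk$ runs over the piecewise constant matrices. Call the triple $(C,f,y)$ \emph{reachable} if $\mathrm d_h(C,f,y)\to0$. By \eqref{stab}, part (b) amounts to reachability. Also by \eqref{stab}, the functions $\mathrm d_h$ are uniformly Lipschitz on $\Lsk\times H^{-1}(\Omega)\times L^2(\Omega)$. Hence the reachable triples form a closed subset of this space.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Put $y_h=Y_h(A_h,f)$. Testing \eqref{gal} with $\mathcal I_h\varphi$, $\varphi\in C^\infty_0(\Omega)$, shows that $y$ is a weak solution. Since $S_h^{1/2}\nabla y_h\rightharpoonup S^{1/2}\nabla y$ in $L^2$, \eqref{stab} gives \eqref{EI}. It remains to prove \eqref{LEI} for $N=2$ and $0\le\phi\in\mathcal L(y)$.

Step~1. We make $\phi$ flat where $y_h$ is far from $y$. The boxing inequality \cite{Gus} and the coarea formula give the following fact. If $u\in W^{1,1}(\R^2)$, then $\{u>1\}$ is covered, up to a null set, by discs whose radii have sum at most $c\|\nabla u\|_{L^1}$. We apply it to $(y_h-y)^2$, extended by zero, which tends to $0$ in $W^{1,1}(\R^2)$. The image of the discs under $\phi$ lies in an open set $E_h\subset\R$ with $|E_h|\to0$. Put
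\[
\phi_h(x)=\big|(0,\phi(x))\setminus E_h\big|\ge0,\qquad\text{so that}\quad\nabla\phi_h=\chi_{\{\phi\notin E_h\}}\nabla\phi\ \text{ a.e.}
\]
Then $\phi_h\to\phi$ uniformly. By the coarea formula, $\nabla\phi_h\to\nabla\phi$ in $L^1$, hence in $L^4$. Moreover,
\begin{equation}\label{flat}
|y_h|\,|\nabla\phi_h|\le(|y|+1)|\nabla\phi|\le c\quad\text{a.e.}
\end{equation}

Step~2. Put $R_h=\nabla\mathcal I_h(\phi_hy_h)-\phi_h\nabla y_h$. Expanding the product about a point of $K$, we get
\[
|R_h-y_h\nabla\mathcal I_h\phi_h|\le c\,h_K|\nabla y_h|\quad\text{on }K .
\]
The right-hand side tends to $0$ in $L^2$. It is also uniformly bounded, since $h_K|\nabla y_h|\le c\|\nabla y_h\|_{L^2(K)}$ in the plane. In particular, $y_h$ has bounded oscillation on elements, so \eqref{flat} gives $|y_h\nabla\mathcal I_h\phi_h|\le c$. The operators $\mathcal I_h$ are uniformly bounded on $W^{1,4}(\Omega)$, whence $\nabla\mathcal I_h\phi_h\to\nabla\phi$ in $L^4$.

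Thus $R_h$ is bounded in $L^\infty$ and tends to $y\nabla\phi$ in measure. Consequently $A_h^tR_h\to yA^t\nabla\phi$ in $L^2$, and $\mathcal I_h(\phi_hy_h)\rightharpoonup\phi y$ in $H^1_0(\Omega)$. By \eqref{gal},
\[
\int\phi_hS_h\nabla y_h\cdot\nabla y_h+\int\nabla y_h\cdot A_h^tR_h=\langle f,\mathcal I_h(\phi_hy_h)\rangle .
\]
Since $(\phi_hS_h)^{1/2}\nabla y_h\rightharpoonup(\phi S)^{1/2}\nabla y$ in $L^2$, we obtain \eqref{LEI} in the limit.
\end{proof}

\section{On Approximation of Solutions with a Local Energy Balance}\label{S3}

In this section we prove Theorem~\ref{main}(b) in the plane, and for a special class of solutions in higher dimensions.

\begin{definition}
Let $N\ge3$. A function $y\in H^1_0(\Omega)$ is \emph{tame} if it is bounded, has compact support in $\Omega$, and satisfies $|\nabla y|^2\le M\dist(\cdot,Z)^{1-N}$ a.e.\ for some constant $M$ and some nonempty finite set $Z$.
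\end{definition}

\begin{lemma}\label{interp}
Let $y\in H^1_0(\Omega)$, and let $y$ be tame if $N\ge3$. There exist $y_h\in V_h$, piecewise constant functions $\e_h\to0$ in $L^2$, and nonnegative functions $\phi_p\in\mathcal L(y)$ with $\sum_p\phi_p=1$, each vanishing outside the star of the vertex $p$, such that a.e.\ on every element $K$
\begin{equation}\label{int}
|\nabla(y-y_h)|_K\le\e_h,\qquad|\nabla\phi_p|\le c\,h_K^{-1},\qquad|y-y_h|\,|\nabla\phi_p|\le\e_h .
\end{equation}
\end{lemma}

\begin{proof}
Let $N\ge3$. Take the representative of $y$ that is continuous off $Z$ and zero on $Z$. Put $y_h=\mathcal I_hy$ and $\phi_p=\lambda_p$. For $x\in K$ we have
\[
|\nabla y_h(x)|+h_K^{-1}\sup_K|y-y_h|\le c\,\dist(x,Z)^{(1-N)/2}.
\]
If $\dist(K,Z)\ge h_K$, this follows from the gradient bound. Otherwise it follows from the boundedness of $y$, because then $h_K^{-1}\le2\dist(x,Z)^{-1}$ and $N\ge3$. The right-hand side is in $L^2$. At almost every point $y$ is differentiable, and there $\nabla y_h\to\nabla y$ and $h_K^{-1}\sup_K|y-y_h|\to0$. Dominated convergence gives \eqref{int}.

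Let $N=2$, and let $y_h\in V_h$ be the Scott--Zhang interpolant \cite{SZ}. The quantity
\[
\e_h'=|\nabla(y-y_h)|_K+h_K^{-1}|y-y_h|_K
\]
is at most $c|\nabla y|_{\omega_K}$, and at most $ch_K|\nabla^2y|_{\omega_K}$ for smooth $y$. By density, $\e_h'\to0$ in $L^2$. For $1/6<t<1/3$, the set $\{\lambda_p=t\}$ consists of one segment of length comparable to $h_K$ in each $K\ni p$. The one-dimensional Sobolev inequality on these segments gives
\[
\int_{1/6}^{1/3}\operatorname*{ess\,sup}_{\{\lambda_p=t\}}|y-y_h|^2\,dt\le c\max_{K\ni p}\,(h_K\e'_h)^2 .
\]
So there is a set $E_p\subset(1/6,1/3)$ with $|E_p|\ge1/12$ such that $|y-y_h|\le c\max_{K\ni p}h_K\e_h'$ a.e.\ on $\{\lambda_p\in E_p\}$. Put
\[
\psi_p=|E_p\cap(0,\lambda_p)|/|E_p|,\qquad\phi_p=\psi_p\Big/\sum_q\psi_q .
\]
At each point some $\lambda_q$ is at least $1/3$. Hence $\sum_q\psi_q\ge1$ and $|\nabla\phi_p|\le2\sum_q|\nabla\psi_q|$. Since $\nabla\psi_q=0$ a.e.\ outside $\{\lambda_q\in E_q\}$, we get \eqref{int} with $\e_h=c\,\mathsf M\e_h'$. It also follows that $\phi_p\in\mathcal L(y)$.
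\end{proof}

The next lemma is the point at which the discrete problem differs from the continuous one.

\begin{lemma}\label{transfer}
Let $w\in V_h$ and $\gamma>0$. Let $\mathcal F$ be a family of elements which is connected through common edges along which the slope of $w$ is at least $\gamma$ in modulus. Let $d_K$, $K\in\mathcal F$, be numbers with zero sum. Then there is a piecewise constant field $\rho$, vanishing outside $\mathcal F$, such that $\int\rho\cdot\nabla\varphi=0$ for all $\varphi\in V_h$ and
\[
\int_K\rho\cdot\nabla w=d_K,\qquad|\rho|\le\frac{\#\mathcal F}{\gamma|K|}\sum_{K'\in\mathcal F}|d_{K'}|\quad\text{on each }K\in\mathcal F .
\]
\end{lemma}

\begin{proof}
Let $K$ and $K'$ share such an edge, with unit direction $t$. For $\varphi\in V_h$, the derivative $\partial_t\varphi$ is the same on $K$ and $K'$. Hence the field
\[
\frac{t}{\partial_tw}\Big(\frac{\chi_K}{|K|}-\frac{\chi_{K'}}{|K'|}\Big)
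\]
is orthogonal to $\nabla V_h$. Its product with $\nabla w$ has integral $1$ over $K$ and $-1$ over $K'$. Combine these fields along a spanning tree of $\mathcal F$. The required coefficients are partial sums of the $d_K$.
\end{proof}

\begin{theorem}\label{local}
Let $y$ be a weak solution for $(S+C,f)$. Suppose that either $N=2$ and $y$ is dissipative, or $N\ge3$, $y$ is tame and $\mu_{C,y}=0$. Then $(C,f,y)$ is reachable.
\end{theorem}

\begin{proof}
We construct a function $w\in V_h$ close to $y$ and a matrix for which $w$ solves \eqref{gal} up to a small residual.

Step~1. \emph{Elements near the boundary.} Call an element \emph{active} if it has a vertex in $\Omega$, and an edge \emph{free} if it has an endpoint in $\Omega$. All functions of $V_h$ vanish on inactive elements. Put $\iota(K)=K$ for active $K$.

If $N\ge3$, take $h$ so small that $y=0$ on the elements touching $\partial\Omega$, and let $\mathcal N$ be the set of interior vertices.

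If $N=2$ and $h$ is small, an edge which is neither free nor contained in $\partial\Omega$ joins the two sides of a convex corner. At a given corner such edges are nested, and the outermost one cuts off a triangle $\Delta$ of diameter $O(h)$. Problem \eqref{gal} on $\Delta$ decouples from the rest, and its solution has norm at most $\alpha^{-1}\|F\|_{L^2(\Delta)}\to0$. We may therefore merge each $\Delta$ into a single element, which does not decrease the minimal angle. After that, these triangles are the only inactive elements. Let $\iota(\Delta)$ be the element across the interior edge of $\Delta$, and let $\mathcal N$ be the set of all vertices.

In both cases, for $p\in\mathcal N$ the elements $\iota(K)$, $K\ni p$, are connected through free edges. Let $K_p$ be one of them, and let $q$ be an interior vertex of $K_p$. Fix a maximal set $\mathcal P$ of interior vertices no two of which lie in a common element. Choose $\pi(p)\in\mathcal P$ lying in a common element with $q$. Let $\mathcal F_p$ consist of the elements $\iota(K)$, $K\ni p$, and of the stars of $q$ and $\pi(p)$. This family consists of a bounded number of active elements and is connected through free edges. For $K\in\mathcal F_p$, the patch $\omega_K$ contains $\mathcal F_p$ and the star of $p$.

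Step~2. \emph{An oscillation that absorbs the defect.} Take $y_h,\e_h,\phi_p$ from Lemma~\ref{interp}, and put $\mu_p=\mu_{C,y}(\phi_p)\ge0$. Then $\sum_p\mu_p=[y,y]_C$. For $v\in V_h$, the function $\phi_pv$ is Lipschitz and vanishes on $\partial\Omega$. So the definition of the defect gives
\begin{equation}\label{key}
\int C\nabla y\cdot\nabla\big(\phi_p(v-y)\big)=\mu_p+\int G\cdot\nabla\big(\phi_p(v-y)\big),\qquad G=F-S\nabla y .
\end{equation}
The left-hand side converges absolutely, because
\begin{equation}\label{skew}
C\nabla y\cdot\nabla(v-y)=C\nabla y\cdot\nabla v=C\nabla(y-v)\cdot\nabla v .
\end{equation}
Taking $v=y_h$ and using \eqref{int}, we find
\[
\mu_p\le\sum_{K\ni p}\int_K\e_hH_h,\qquad H_h=|C|_K\big(|\nabla y|_K+|\nabla y_h|\big)+2|G|_K .
\]
The functions $H_h$ are bounded in $L^1$. Define
\[
\zeta=\sum_{s\in\mathcal P}t_s\lambda_s,\qquad t_s\ge0,\qquad t_s^2\int S\nabla\lambda_s\cdot\nabla\lambda_s=\sum_{\pi(p)=s}\mu_p .
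\]
The stars of the points of $\mathcal P$ do not overlap. Distribute $\mu_p$ over the star of $s=\pi(p)$ in proportion to $\int_KS\nabla\lambda_s\cdot\nabla\lambda_s$. This gives numbers $e_{K,p}\ge0$ with
\begin{equation}\label{eKp}
\sum_Ke_{K,p}=\mu_p,\qquad\sum_pe_{K,p}=\int_KS\nabla\zeta\cdot\nabla\zeta .
\end{equation}
Let $b$ be the majorant \eqref{hat} of $|\nabla\zeta|$. We have $\alpha\|\zeta\|^2\le[y,y]_C$ and $|\nabla\zeta|\le c\,\mathsf M^{10}\sqrt{\e_hH_h}$. Hence
\begin{equation}\label{b}
\|b\|_2\le c,\qquad\|b\|_1\to0,\qquad|\zeta|\le h_Kb,\qquad\mu_p\le c|K|b^2\ \text{ on }K\in\mathcal F_p .
\end{equation}
For $N\ge3$ we simply have $\zeta=b=0$.

Step~3. \emph{The function $w$.} Fix $n\ge1$ and $\delta\in(0,1)$. Put
\begin{gather*}
C'=C\chi_{\{|C|\le n\}},\qquad C''=C-C',\qquad A'=S+C',\qquad G''=F-A'\nabla y,\\
g=\delta+\delta b+\widehat u\quad\text{with }u=\e_h+\osc_h\nabla y,\qquad\Lambda=b/g .
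\end{gather*}
Both $g$ and $b$ have comparable values on neighbouring elements. By \eqref{osc} and \eqref{b},
\begin{equation}\label{g}
\limsup_{h\to0}\|g\|_2\le c\delta,\qquad0\le\Lambda\le\delta^{-1},\qquad\Lambda\to0\ \text{ in measure}.
\end{equation}
There is $z\in V_h$ such that, for $w=y_h+\zeta+z$ and every element $K$,
\begin{equation}\label{z}
h_K^{-1}|z|+|\nabla z|\le cg\ \text{ on }K,\qquad|\partial_tw|\ge g\ \text{ along every free edge of }K .
\end{equation}
To see this, choose the values $z(p)$ at the interior vertices one at a time. An edge from $p$ to a boundary vertex or to an earlier vertex excludes an interval of length at most $ch_Kg$, $K\ni p$. The number of such edges is bounded, so an admissible value with $|z(p)|\le ch_Kg$ remains.

By \eqref{int}, \eqref{b} and \eqref{z},
\begin{equation}\label{wy}
|\nabla(w-y)|_K+|w-y|\,|\nabla\phi_p|\le c(g+b)\quad\text{a.e.\ on }K .
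\end{equation}
Since $|\nabla y|_{\omega_K}\le|\nabla y|_K+c\osc_h\nabla y$, on every active element we have
\begin{equation}\label{low}
g\le|\nabla w|,\qquad|\nabla y|_{\omega_K}+g+b\le c(1+\Lambda)|\nabla w| .
\end{equation}

Step~4. \emph{Redistribution of energy.} For $p\in\mathcal N$ put
\[
a_{K,p}=\int_KC''\nabla y\cdot\nabla\big(\phi_p(w-y)\big),\qquad s_p=\int G''\cdot\nabla\big(\phi_p(w-y)\big).
\]
By \eqref{bdd}, identity \eqref{key} holds with $C''$ and $G''$ in place of $C$ and $G$. Therefore
\begin{equation}\label{sums}
\sum_Ka_{K,p}=\mu_p+s_p,\qquad\sum_{p\in\mathcal N}a_{K,p}=\int_KC''\nabla y\cdot\nabla w .
\end{equation}
The last integral vanishes if $K$ is inactive. From \eqref{skew} and \eqref{wy} we get
\begin{equation}\label{a}
|a_{K,p}|\le c|K|\,|C''|_K\,(g+b)\big(|\nabla y|_K+g+b\big).
\end{equation}
As $\phi_p(w-y)\in H^1_0(\Omega)$, we may subtract a constant from $G''$ in the definition of $s_p$. Hence
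\begin{equation}\label{s}
|s_p|\le c|K|(g+b)\osc_hG''\quad\text{on each }K\in\mathcal F_p .
\end{equation}

For $K\in\mathcal F_p$ put
\[
d_{K,p}=\sum_{K'\ni p,\ \iota(K')=K}a_{K',p}-e_{K,p}-s_p\,\chi_{\{K=K_p\}} .
\]
By \eqref{eKp} and \eqref{sums}, these numbers have zero sum. Apply Lemma~\ref{transfer} to each family $\mathcal F_p$, with $\gamma$ the minimum of $g$ over it, and let $\rho$ be the sum of the resulting fields. Then $\rho$ is orthogonal to $\nabla V_h$. Each element lies in a bounded number of families, so \eqref{b}, \eqref{low}, \eqref{a} and \eqref{s} give
\begin{equation}\label{rho}
|\rho|\le c\Big[(1+\Lambda)^2|C''|_{\omega_K}|\nabla w|+\Lambda b+(1+\Lambda)\osc_hG''\Big].
\end{equation}
Set
\[
\xi=\Pi_h\big(C''\nabla y-A'\nabla\zeta\big)-\rho .
\]
By \eqref{eKp} and \eqref{sums}, on every active element
\begin{equation}\label{xi}
\int_K\xi\cdot\nabla w=\sum_{p:\,K_p=K}s_p-\int_KA'\nabla\zeta\cdot\nabla(y_h+z).
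\end{equation}

Step~5. \emph{The matrix.} On active elements define
\[
B=\frac{\xi\otimes\nabla w-\nabla w\otimes\xi}{|\nabla w|^2},\qquad r=\frac{\xi\cdot\nabla w}{|\nabla w|^2}\,\nabla w,
\]
so that $B$ is skew-symmetric and $B\nabla w=\xi-r$. On the other elements put $B=0$ and $r=0$. By \eqref{low} and \eqref{rho},
\[
|B|\le c\Big[(1+\Lambda)^2|C''|_{\omega_K}+\Lambda^2+n\Lambda+\delta^{-1}(1+\Lambda)\osc_hG''\Big].
\]
Together with \eqref{osc} and \eqref{g}, this yields
\begin{equation}\label{B}
\limsup_{h\to0}\|B\|_2\le c\|C''\|_2 .
\end{equation}
To estimate $r$, we use $|\nabla z|\le cg\le c|\nabla w|$ and $|\nabla\zeta|\le|\nabla w|+|\nabla y_h|+cg$. They give
\[
\frac{|\nabla\zeta|\,|\nabla z|}{|\nabla w|}\le c\min\{b,\ g+|\nabla y_h|\}\le cg+c\min\{b,|\nabla y_h|\}.
\]
So \eqref{s} and \eqref{xi} imply
\[
|r|\le c(1+\Lambda)\osc_hG''+cn\big(\Lambda|\nabla y_h|+g+\min\{b,|\nabla y_h|\}\big).
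\]
Since $\nabla y_h$ converges strongly in $L^2$ and $b\to0$ in measure, we conclude that $\limsup_{h\to0}\|r\|_2\le cn\delta$.

Put $C_h=\Pi_hC'+B$. For every $\varphi\in V_h$,
\begin{align*}
\int(S+C_h)\nabla w\cdot\nabla\varphi&=\int(A'\nabla w+\xi-r)\cdot\nabla\varphi\\
&=\langle f,\varphi\rangle+\int\big(A'\nabla(y_h+z-y)-r\big)\cdot\nabla\varphi .
\end{align*}
By \eqref{stab}, $\limsup_{h\to0}\|Y_h(S+C_h,f)-w\|\le cn\delta$. Moreover $w\to y$ in $L^2$, because $|\zeta|+|z|\le ch(b+g)$. In view of \eqref{B},
\[
\limsup_{h\to0}\mathrm d_h(C,f,y)\le c\,\|C\chi_{\{|C|>n\}}\|_2+cn\delta .
\]
It remains to let $\delta\to0$ and then $n\to\infty$.
\end{proof}

\section{From the Global Energy Inequality to a Local Balance}\label{S4}

We now show that, for $N\ge3$, the triples covered by Theorem~\ref{local} are dense among those satisfying \eqref{EI}. We build them from a potential $w$ and a current $j$ that flows in a perfect conductor $U$. The following definition and lemma apply for all $N\ge2$.

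\begin{definition}
A \emph{circuit} is a triple $(w,j,U)$ such that
\begin{enumerate}
\item[(i)] $U\subset\Omega$ is open, $w\in H^1_0(\Omega)\cap L^\infty(\Omega)$ has compact support in $\Omega$, and $\nabla w=0$ in $U$;
\item[(ii)] $j\in L^1(\Omega;\R^N)$ is continuous in $U$, vanishes a.e.\ outside $U$, and $\dv j\in L^2(\Omega)$.
\end{enumerate}
The circuit is \emph{lossless} if $\dv(wj)=w\dv j$ in the sense of distributions.
\end{definition}

\begin{lemma}\label{rough}
Let $(w,j,U)$ be a circuit, and let $t,\eta>0$. There exist $z\in H^1_0(\Omega)$ and $B\in\Lsk$, vanishing outside $U$, such that
\[
|z|\le\eta,\quad|\nabla z|\le t|j|^{1/2},\quad|B|\le2t^{-1}|j|^{1/2},\quad B\nabla z=j+r,\quad\|r\|_2\le\eta .
\]
The function $y=w+z$ belongs to $D(B)$, and for all Lipschitz $\phi$
\begin{equation}\label{mu}
\mu_{B,y}(\phi)=-\int\big(\phi\,w\dv j+w\,j\cdot\nabla\phi\big).
\end{equation}
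In particular, $\mu_{B,y}=0$ if the circuit is lossless.
\end{lemma}

\begin{proof}
Cover $U$, up to a null set, by countably many disjoint open cubes $Q\Subset U$ on each of which $j$ oscillates by at most $\eta|\Omega|^{-1/2}/2$. Let $j_Q$ be a value of $j$ of least modulus on $\overline Q$. If $j_Q=0$, put $z=0$ and $B=0$ on $Q$. Otherwise choose a unit vector $\nu\perp j_Q$, set $a=t|j_Q|^{1/2}$, and define on $Q$
\[
z=a\min\big\{\dist(x\cdot\nu,\e_Q\mathbb Z),\ \dist(x,\partial Q)\big\},\qquad B=a^{-2}(j_Q\otimes\nabla z-\nabla z\otimes j_Q).
\]
Then $|\nabla z|=a$ a.e., and $B\nabla z$ is the component of $j_Q$ orthogonal to $\nabla z$. This component equals $j_Q$ at distance greater than $\e_Q$ from $\partial Q$. All the bounds hold if the $\e_Q>0$ are small enough.

Since $B\nabla y=j+r$, we have $y\in D(B)$ and $[y,\varphi]_B=\int(r\cdot\nabla\varphi-\varphi\dv j)$. Also $r\cdot\nabla w=0$ a.e. Thus
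\[
\mu_{B,y}(\phi)=-\int\big(\phi\,y\dv j+y\,j\cdot\nabla\phi\big)+\int\phi\,r\cdot\nabla z .
\]
On each cube, integration by parts and the identity $(j+r)\cdot\nabla z=0$ give
\[
-\int_Q\big(\phi\,z\dv j+z\,j\cdot\nabla\phi\big)=\int_Q\phi\,j\cdot\nabla z=-\int_Q\phi\,r\cdot\nabla z .
\]
Summing over the cubes, we obtain \eqref{mu}.
\end{proof}

The next result replaces a current of zero total power by a lossless circuit.

\begin{proposition}\label{grid}
Let $N\ge3$, $w\in C^\infty_0(\Omega)$ and $e\in L^2(\Omega;\R^N)$, with $\int e\cdot\nabla w=0$. For every $\eta>0$ there is a lossless circuit $(\widetilde w,j,U)$ with $U\Subset\Omega$ such that
\[
\|\widetilde w-w\|+\|\dv(j-e)\|_{-1}+|U|\le\eta,\qquad\|j\|_1\le2N\|e\|_1+\eta,
\]
and $|\nabla\widetilde w|^2+|j|\le M\dist(\cdot,Z)^{1-N}$ for some $M$ and some finite set $Z$.
\end{proposition}

\begin{proof}
We may assume that $e\in C_0^\infty(\Omega;\R^N)$: approximate $e$ in $L^2$ and subtract a small multiple of $\nabla w$. Fix a connected open set $\Omega'\Subset\Omega$ containing the supports of $e$ and $w$.

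Step~1. \emph{Two flows on a graph.} For small $\ell>0$, consider the closed cubes of the lattice $\ell\mathbb Z^N$ that meet $\Omega'$. Their vertices and edges form a connected graph in $\Omega$; let $Z$ be its set of vertices. Orient each edge as $\gamma=(a,b)$ with $b=a+\ell\mathbf e_i$, and put
\[
J_\gamma=\ell^{N-1}e_i(a)-\tau_\ell\,\ell^{N-2}\big(w(b)-w(a)\big).
\]
Here $\tau_\ell$ is chosen so that $\sum_\gamma J_\gamma(w(b)-w(a))=0$, with $\tau_\ell=0$ if $w=0$. Convergence of Riemann sums gives $\tau_\ell\to0$ as $\ell\to0$. Let $m_a$ be the net outflow of $J$ at $a$. Then
\begin{equation}\label{m}
\sum_am_aw(a)=0,\qquad\max_a|\ell^{-N}m_a-\dv e(a)|\to0,\qquad\ell\sum_\gamma|J_\gamma|\le N\|e\|_1+o(1).
\end{equation}
Every edge lies on a cycle. By adding an arbitrarily small circulation we make all $J_\gamma$ nonzero, without changing $m_a$ or \eqref{m}. Since the graph is connected, the first relation in \eqref{m} provides a second flow $P$ with net outflows $m_aw(a)$. Put $V_\gamma=P_\gamma/J_\gamma$. This is the potential of the wire along $\gamma$. We need no bound on it.

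Step~2. \emph{Wires.} Write points near $\gamma$ as $x=a+s\mathbf e_i+x'$ with $x'\perp\mathbf e_i$ and $0<s<\ell$. Put $d(s)=\min\{s,\ell-s\}$. The double cones $\{|x'|<d(s)/4\}$ of different edges are disjoint. Points have zero capacity in $\R^{N-1}$, since $N\ge3$. So there is a smooth function $\Psi$ on $\R^{N-1}$, of arbitrarily small $H^1$-norm, which is supported in $\{|x'|<1/4\}$ and equals $1$ on some ball $\{|x'|<\kappa\}$. Let $\varrho$ be a smooth probability density supported in that ball. Define, with zero extension,
\[
\psi_\gamma=\Psi\Big(\frac{x'}{d(s)}\Big),\qquad j_\gamma=d(s)^{1-N}\varrho\Big(\frac{x'}{d(s)}\Big)\Big(\mathbf e_i+\frac{d'(s)}{d(s)}\,x'\Big).
\]
On each half of the double cone, $j_\gamma$ is radial and homogeneous of degree $1-N$ about the tip. Its normal component is continuous across $s=\ell/2$. Hence
\[
\dv j_\gamma=\delta_a-\delta_b,\qquad\|j_\gamma\|_1\le2\ell,\qquad\|\psi_\gamma\|^2\le4\ell^{N-2}\|\nabla\Psi\|^2_{L^2(\R^{N-1})} .
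\]

Step~3. \emph{Contacts.} Fix an open spherical cap $\Sigma$ around the direction $(1,\dots,1)$, so small that it misses the cones $\{|x'|\le|x_i|/4\}$ around the axes. Let $\varpi$ be a smooth probability density on the unit sphere supported in $\Sigma$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $\theta\in(0,1/4)$ put
\[
k_a=\vartheta\Big(\frac{|x-a|}{\theta\ell}\Big)\,\varpi\Big(\frac{x-a}{|x-a|}\Big)\frac{x-a}{|x-a|^N}.
\]
Then $\|k_a\|_1\le\theta\ell$ and $\dv k_a=\delta_a-\nu_a$, where $\nu_a$ is a probability density bounded by $c(\theta\ell)^{-N}$. Both $k_a$ and $\nu_a$ vanish outside the open sector $\Sigma_a$ with vertex $a$, directions in $\Sigma$ and radius $\theta\ell$.

Using cut-off functions in the balls $\{|x-a|<2\theta\ell\}$, modify $w$ to a smooth function $w_1$ which equals $w(a)$ on each ball $\{|x-a|<\theta\ell\}$ and satisfies $\|w_1-w\|^2\le c\,\theta^N$.

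Step~4. \emph{The circuit.} Put
\[
\widetilde w=w_1+\sum_\gamma\psi_\gamma(V_\gamma-w_1),\qquad j=\sum_\gamma J_\gamma j_\gamma-\sum_am_ak_a .
\]
Let $U$ be the union of the sectors $\Sigma_a$ and the wires $\{|x'|<\kappa d(s),\ s\ne\ell/2\}$. We have $\widetilde w=w(a)$ on $\Sigma_a$ and $\widetilde w=V_\gamma$ on the wire along $\gamma$. Therefore
\[
\widetilde wj=\sum_\gamma P_\gamma j_\gamma-\sum_am_aw(a)k_a .
\]
The Dirac masses cancel in both divergences:
\[
\dv j=\sum_am_a\nu_a,\qquad\dv(\widetilde wj)=\sum_am_aw(a)\nu_a=\widetilde w\dv j .
\]
So $(\widetilde w,j,U)$ is a lossless circuit. The pointwise bound follows from $|\nabla\widetilde w|=O(\dist(\cdot,Z)^{-1})$ and $|j|=O(\dist(\cdot,Z)^{1-N})$.

For fixed $\theta$, \eqref{m} shows that $\dv j$ is bounded in $L^\infty$ and tends to $\dv e$ in distributions as $\ell\to0$. Hence it converges in $H^{-1}(\Omega)$. Also $\|j\|_1\le2N\|e\|_1+o(1)$. For fixed $\theta$ and $\ell$, both $\|\widetilde w-w_1\|$ and the volume of the wires tend to $0$ with the $H^1$-norm of $\Psi$. The sectors have total volume at most $c\,\theta^N$. It remains to choose $\theta$, then $\ell$, and then $\Psi$.
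\end{proof}

\begin{proposition}\label{dense}
Let $N\ge3$, let $C_0\in\Lsk$ be bounded, and let $w,e$ be as in Proposition~\ref{grid}. Put $f=-\dv\big((S+C_0)\nabla w+e\big)$. For all $t,\eta>0$ there is a reachable triple $(\widetilde C,\widetilde f,\widetilde y)$ with $[\widetilde y,\widetilde y]_{\widetilde C}=0$ and
\[
\|\widetilde C-C_0\|_2\le c\,t^{-1}\|e\|_1^{1/2}+\eta,\qquad\|\widetilde y-w\|+\|\widetilde f-f\|_{-1}\le c\,t\|e\|_1^{1/2}+\eta,
\]
where $c$ depends only on $N$ and $\beta$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{grid} and then Lemma~\ref{rough}, both with a small $\eta'$ in place of $\eta$. Put $\widetilde y=\widetilde w+z$ and $\widetilde C=C_0\chi_{\Omega\setminus U}+B$. Then
\[
(S+\widetilde C)\nabla\widetilde y=(S+C_0)\nabla\widetilde w+S\nabla z+j+r .
\]
Let $-\widetilde f$ be the divergence of this field. The estimates hold if $\eta'$ is small enough. The function $\widetilde y$ is tame, and $\mu_{\widetilde C,\widetilde y}=0$ by \eqref{bdd}. So Theorem~\ref{local} applies.
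\end{proof}

For the rest of the paper we put
\[
\mathcal B_f=\Big\{v\in H^1_0(\Omega):\ \int S\nabla v\cdot\nabla v\le\langle f,v\rangle\Big\}.
\]
This is a closed ball for the norm defined by $S$, of positive radius if $f\ne0$.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
For $N=2$ this is Theorem~\ref{local}. Let $N\ge3$, so that the hypothesis reads $y\in\mathcal B_f$. If $f=0$, then $y=0$ and there is nothing to prove. Let $f\ne0$.

Step~1. For every $y\in\mathcal B_f$ there are $w_n\in C^\infty_0(\Omega)$ such that
\begin{equation}\label{sphere}
w_n\rightharpoonup y\ \text{ in }H^1_0(\Omega),\quad\nabla w_n\to\nabla y\ \text{ in measure},\quad\int S\nabla w_n\cdot\nabla w_n=\langle f,w_n\rangle .
\end{equation}
Indeed, take test functions $v_n\to y$ in the interior of $\mathcal B_f$, and nonzero test functions $\zeta_n$ whose supports shrink to a point. Let $w_n$ be a point at which the line $v_n+\R\zeta_n$ meets $\partial\mathcal B_f$.

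Step~2. The field $\tau=A\nabla y-F$ is integrable and divergence free. It is the $L^1$-limit of divergence free fields $\tau_n\in L^2$. To see this, let a bounded field be orthogonal to all divergence free $L^2$-fields. It is then the gradient of a function in $H^1_0(\Omega)$. This function is Lipschitz and vanishes on $\partial\Omega$, so its gradient is orthogonal to $\tau$. The claim follows from the Hahn--Banach theorem.

Step~3. Put $C_n=C\chi_{\{|C|\le n\}}$ and $e_n=F+\tau_n-(S+C_n)\nabla w_n\in L^2$. Then $f=-\dv\big((S+C_n)\nabla w_n+e_n\big)$, and $\int e_n\cdot\nabla w_n=0$ by \eqref{sphere}. Moreover,
\[
e_n=(\tau_n-\tau)+A\nabla(y-w_n)+(C-C_n)\nabla w_n\to0\quad\text{in }L^1,
\]
because $|\nabla(y-w_n)|\rightharpoonup0$ in $L^2$. Proposition~\ref{dense}, with $t=1$ and $\eta=1/n$, gives reachable triples that converge to $(C,f,y)$ in $\Lsk\times H^{-1}(\Omega)\times L^2(\Omega)$. By Remark~\ref{closed}, $(C,f,y)$ is reachable.
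\end{proof}

\begin{remark}\label{rhs}
Let $y'$ be a dissipative solution for $(A,f')$. For every $f$ there is a dissipative solution $y$ for $(A,f)$ with $\|y-y'\|\le\alpha^{-1}\|f-f'\|_{-1}$. Indeed, take the matrices $C_h$ given by Theorem~\ref{main}(b) for $y'$, and let $y$ be a weak cluster point of $Y_h(S+C_h,f)$.
\end{remark}

\section{On Non-Variational Limits for a Fixed Matrix}\label{S5}

The matrices $C_h$ of Theorem~\ref{main}(b) depend on the solution $y$. We now turn to the Galerkin solutions $Y_h(S+C,f)$ of a single equation. The first lemma shows that any approximating sequence consists of the exact element averages of nearby equations.

\begin{lemma}\label{plateau}
Let $y$ be a dissipative solution for $(S+C,f)$, and let $C_h\to C$ in $\Lsk$ be piecewise constant. There are triples $(C'_h,f'_h,y'_h)\to(C,f,y)$ in $\Lsk\times H^{-1}(\Omega)\times H^1_0(\Omega)$ such that $y'_h$ is a dissipative solution for $(S+C'_h,f'_h)$ and
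\[
\Pi_hC'_h=C_h,\qquad[y'_h,y'_h]_{C'_h}=[y,y]_C .
\]
\end{lemma}

\begin{proof}
Step~1. We make $y$ almost constant on many small balls. Choose $\theta=\theta_h\in(0,1/4)$ with $\theta\to0$ and $\theta^{-N/2}\|C_h-\Pi_hC\|_2\to0$. For $\kappa\in(0,1)$, let $\Phi_0$ be the radial map equal to $\kappa x$ for $|x|\le\theta$ and to $x$ for $|x|\ge2\theta$, with $|\Phi_0|$ affine in $|x|$ in between. It is bi-Lipschitz, and its Jacobian matrix is symmetric with eigenvalues in $(0,2]$.

Consider the cubes of side $\ell$ centred at the points of $a+\ell\mathbb Z^N$. Let $\Phi:\Omega\to\Omega$ be a rescaled copy of $\Phi_0$ in each such cube contained in $\Omega$, and the identity elsewhere. Let $E$ and $P$ be the unions of the balls of radii $2\theta\ell$ and $\theta\ell$ at the centres of these cubes. Fix $\ell$ so small that, for every $a$ and every $K\in\mathcal T_h$,
\begin{equation}\label{frac}
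c^{-1}\theta^N|K|\le|K\cap P|\le|K\cap E|\le c\,\theta^N|K| .
\end{equation}

Let $G=F-S\nabla y$, and let $\Phi'$ be the Jacobian matrix of $\Phi$. Put
\[
y'_h=y\circ\Phi,\quad C^\Phi=\det\Phi'\,(\Phi')^{-1}(C\circ\Phi)(\Phi')^{-t},\quad G^\Phi=\det\Phi'\,(\Phi')^{-1}G\circ\Phi .
\]
A change of variables shows that $y'_h\in D(C^\Phi)$ and
\begin{equation}\label{inv}
[y'_h,\varphi]_{C^\Phi}=\int G^\Phi\cdot\nabla\varphi,\qquad\mu_{C^\Phi,y'_h}(\phi\circ\Phi)=\mu_{C,y}(\phi).
\end{equation}
In an eigenbasis of $\Phi'$, each off-diagonal entry of $C\circ\Phi$ is multiplied by a product of $N-2$ eigenvalues. Hence $|C^\Phi|\le2^{N-2}|C\circ\Phi|$. Similarly $|G^\Phi|\le2^{N-1}|G\circ\Phi|$ and $|\nabla y'_h|\le2|\nabla y\circ\Phi|$.

Extend $X=|C|+|G|+|\nabla y|$ by zero. Then
\[
\int_E(X\circ\Phi)^2\le\ell^N\sum_{k\in\mathbb Z^N}\int_{|u|<2\theta}X\big(a+\ell k+\ell\Phi_0(u)\big)^2\,du .
\]
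The mean of the right-hand side over $a\in[0,\ell)^N$ is $c\,\theta^N\|X\|_2^2$, and the mean of $\int_EX^2$ obeys the same bound. So we can choose $a$ such that
\begin{equation}\label{small}
\|C^\Phi-C\|_2+\|G^\Phi-G\|_2+\|y'_h-y\|\le c\,\theta^{N/2},\qquad\|\nabla y'_h\|_{L^2(P)}\le c\,\kappa .
\end{equation}

Step~2. We correct the averages on $P$. On each element put
\[
B=\frac{|K|}{|K\cap P|}\,(C_h-\Pi_hC^\Phi)\chi_P,\qquad C'_h=C^\Phi+B .
\]
Then $\Pi_hC'_h=C_h$. Since $C^\Phi-C$ vanishes outside $E$, the Cauchy--Schwarz inequality with \eqref{frac} and \eqref{small} gives $\|\Pi_h(C^\Phi-C)\|_2\le c\,\theta^N$. Hence
\[
\|B\|_2\le c\,\theta^{-N/2}\|C_h-\Pi_hC\|_2+c\,\theta^{N/2}\to0 .
\]
For fixed $h$, the norm $\|B\|_\infty$ is bounded independently of $\kappa$. By \eqref{small} we can therefore choose $\kappa$ so that $\|B\nabla y'_h\|_2\le h$. Put $f'_h=-\dv(S\nabla y'_h+G^\Phi+B\nabla y'_h)$. All the assertions now follow from \eqref{inv}, \eqref{small} and \eqref{bdd}.
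\end{proof}

Fix $S$. Let $\mathcal X_f\subset\Lsk\times H^1_0(\Omega)$ be the set of pairs $(C,y)$ such that $y$ is a dissipative solution for $(S+C,f)$. Let $\mathcal X^0\subset\Lsk\times H^{-1}(\Omega)\times H^1_0(\Omega)$ be the set of triples $(C,f,y)$ with $(C,y)\in\mathcal X_f$ and $[y,y]_C=0$. By Theorem~\ref{main}, Remark~\ref{closed} and \eqref{energy}, both sets are closed in the norm topology. So they are complete metric spaces.

\begin{theorem}\label{generic}
\begin{enumerate}
\item[(a)] For all $(C,y)$ in a dense $G_\delta$ subset of $\mathcal X_f$, a subsequence of $Y_h(S+C,f)$ converges to $y$ weakly in $H^1_0(\Omega)$.
\item[(b)] For all $(C,f,y)$ in a dense $G_\delta$ subset of $\mathcal X^0$, a subsequence of $Y_h(S+C,f)$ converges to $y$ strongly in $H^1_0(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal O_k$ be the set of points for which $\|Y_h(S+C,f)-y\|_2<1/k$ for some $h<1/k$. It is open. By Baire's theorem, \eqref{stab} and \eqref{energy}, it suffices to show that it is dense.

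Given a point, take $C_h$ from Theorem~\ref{main}(b) and $(C'_h,f'_h,y'_h)$ from Lemma~\ref{plateau}. Then $Y_h(S+C'_h,\cdot)=Y_h(S+C_h,\cdot)$. In case (b) the triples $(C'_h,f'_h,y'_h)$ therefore lie in $\mathcal O_k$ for small $h$, and they converge to the given point. In case (a) the same holds after we replace $y'_h$, by Remark~\ref{rhs}, with a nearby dissipative solution for $(S+C'_h,f)$.
\end{proof}

To apply this theorem in the plane, we need a circuit that moves energy between different levels of the potential and is nevertheless lossless.

\begin{lemma}\label{planar}
Let $N=2$. There exist a lossless circuit $(w,j,U)$ and probability densities $\nu_{\pm1}\in C^\infty_0(\Omega)$ such that $\dv j=\nu_{-1}+\nu_1$ in $\Omega$ and $w=\pm1$ on the support of $\nu_{\pm1}$.
\end{lemma}

\begin{proof}
Step~1. \emph{The pattern.} Let $\D$ be a closed disc whose concentric double lies in $\Omega$. Take three equally spaced points $p_{-1},p_0,p_1$ on $\partial\D$. Let $O_i$ be the closed disc centred at $p_i$ whose radius is one tenth that of $\D$. Put $\D^*=\D\cup O_{-1}\cup O_0\cup O_1$. Let $T_{-1},T_0,T_1$ be the homotheties of a small ratio $\sigma<1/4$ whose centres, in this order, divide the chord $[p_{-1},p_1]$ into four equal parts. The sets $T_k\D^*$ are disjoint, lie in the interior of $\D$, and miss the discs $O_i$.

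Call the twelve discs $O_i$ and $T_kO_i$ \emph{pads}. Give $O_i$ the label $2i$ and $T_kO_i$ the label $k+i$. The four segments
\[
[p_{-1},T_{-1}p_{-1}],\quad[T_{-1}p_1,T_0p_{-1}],\quad[T_0p_1,T_1p_{-1}],\quad[T_1p_1,p_1]
\]
of the chord, together with the three small discs, form a chain across $\D$. We want these segments to join pads with equal labels. To arrange this, replace $T_{-1}$ by its composition with the reflection of $\D^*$ that exchanges $p_0$ and $p_1$. Likewise replace $T_1$ by its composition with the reflection that exchanges $p_0$ and $p_{-1}$. The labels refer to the maps so modified. The four segments now join the pairs of pads with labels $-2,-1,1,2$, respectively. The remaining pad of each small disc has label $0$ and faces $p_0$, and we join its centre to $p_0$ by a segment.

Thickening the segments, we obtain five disjoint compact sets $L_m\subset\D^*$, $|m|\le2$, with connected interiors. The set $L_m$ contains the pads with label $m$, and it meets $\partial\D$ and the sets $T_k\D^*$ only in these pads.

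Step~2. \emph{The potential.} Choose $W_0\in C_0^\infty(\Omega)$, supported in a small neighbourhood of $O_{-1}\cup O_1$, with $W_0=i$ near $O_i$. Choose a smooth function $W_1$ such that
\[
W_1=W_0\ \text{ outside }\D,\qquad W_1\circ T_k=\tfrac12(k+W_0)\ \text{ on }\D^*,\qquad W_1=\tfrac m2\ \text{ on }L_m .
\]
This is possible because the prescriptions agree near the overlaps. The function $\Theta=W_1-W_0$ is supported in $\D$ and vanishes on the $O_i$. For a word $\mathbf k=(k_1,\dots,k_n)\in\{-1,0,1\}^n$, $n\ge0$, put
\[
|\mathbf k|=n,\quad T_{\mathbf k}=T_{k_1}\circ\dots\circ T_{k_n},\quad\xi_{\mathbf k}=\sum_i2^{-i}k_i,\quad\gamma_{\mathbf k}=2^{\#\{i:\,k_i=0\}} .
\]
Note that $\sum_{|\mathbf k|=n}\gamma_{\mathbf k}=4^n$. Define
\[
w=W_0+\sum_{\mathbf k}2^{-|\mathbf k|}\,\Theta\circ T_{\mathbf k}^{-1}.
\]
The terms with $|\mathbf k|=n$ have disjoint supports and total Dirichlet energy $(3/4)^n\|\Theta\|^2$. So the series converges uniformly and in $H^1_0(\Omega)$.

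Let $w_n$ be the partial sum over words of length less than $n$. By induction, $w_n\circ T_{\mathbf k}=\xi_{\mathbf k}+2^{-n}W_0$ on $\D^*$ for $|\mathbf k|=n$, and $w_{n+1}\circ T_{\mathbf k}=\xi_{\mathbf k}+2^{-n}W_1$ there. All later terms vanish on $T_{\mathbf k}L_m$. Hence $w$ is constant on each $T_{\mathbf k}L_m$, and
\begin{equation}\label{pads}
w=\xi_{\mathbf k}+2^{-n}i\quad\text{on }T_{\mathbf k}O_i,\qquad|\mathbf k|=n .
\end{equation}

Step~3. \emph{The current.} Let $\nu_i$ be a smooth probability density supported in the interior of $O_i$. Put $q=\nu_{-1}-2\nu_0+\nu_1$ and
\[
q_{\mathbf k}=\sigma^{-2|\mathbf k|}q\circ T_{\mathbf k}^{-1},\qquad q^n=\sum_{|\mathbf k|=n}\gamma_{\mathbf k}q_{\mathbf k}.
\]
The convolution of the sequences $(1,2,1)$ and $(1,-2,1)$ is $(1,0,-2,0,1)$. Therefore $q-q^1$ has zero integral over each $L_m$. So $q-q^1=\dv J$ for a smooth field $J$ with compact support in the union of the interiors of the $L_m$. The fields $J_{\mathbf k}=\sigma^{-2|\mathbf k|}\,T'_{\mathbf k}\,J\circ T_{\mathbf k}^{-1}$ have $L^1$-norms $\sigma^{|\mathbf k|}\|J\|_1$. Since $4\sigma<1$, the sums $j^n=\sum_{|\mathbf k|<n}\gamma_{\mathbf k}J_{\mathbf k}$ converge in $L^1$ to a field $j^\infty$. By telescoping, and because $w$ is locally constant near the support of $j^n$,
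\begin{equation}\label{tele}
\dv(w^lj^n)=w^l(q-q^n),\qquad l=0,1,2,\dots
\end{equation}
Let $l=0$ or $1$. By \eqref{pads}, each $w^lq_{\mathbf k}$ has zero integral and bounded $L^1$-norm. Its support has diameter $O(\sigma^n)$. Hence $\int w^lq^n\varphi=O((4\sigma)^n)$ for every test function $\varphi$. It follows that $\dv j^\infty=q$ and $\dv(wj^\infty)=wq$.

Finally, let $L$ be the union of the interior of $O_0$ and a thin neighbourhood of a radial segment from $p_0$ outwards to a point outside $\overline\Omega$. Then $w=0$ on $L$. There is $j_0\in C^\infty_0(L;\R^2)$ with $\dv j_0=2\nu_0$ in $\Omega$, the compensating sink being placed outside $\overline\Omega$. Put $j=j^\infty+j_0$. Let $U$ be the union of $L\cap\Omega$ and the interiors of all the sets $T_{\mathbf k}L_m$. Each of these sets meets only finitely many of the others, so $j$ is smooth in $U$.
\end{proof}

\begin{theorem}\label{wrong}
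Let any shape-regular sequence of meshes of $\Omega$ be given.
\begin{enumerate}
\item[(a)] Let $N\ge3$, $S\in\mathfrak M_\alpha^\beta$ and $f\in H^{-1}(\Omega)$. As $C$ ranges over $\Lsk$, the weak cluster points of the sequences $\{Y_h(S+C,f)\}_h$ form an $L^2$-dense subset of $\mathcal B_f$.
\item[(b)] Let $N\ge2$. There exist $C\in\Lsk$ and $0\le f\in C_0^\infty(\Omega)$ such that a subsequence of $Y_h(\Id+C,f)$ converges weakly to a solution $y$ with $y^-\ne0$. This solution is not variational.
\item[(c)] Let $N\ge2$. There exist $C\in\Lsk$ and $f\in H^{-1}(\Omega)$ such that a subsequence of $Y_h(\Id+C,f)$ converges strongly in $H^1_0(\Omega)$ to a non-variational solution $y$ with $[y,y]_C=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Case~1: $N\ge3$. All cluster points lie in $\mathcal B_f$, and we may assume $f\ne0$. By \eqref{sphere}, the test functions $w\in\partial\mathcal B_f$ are $L^2$-dense in $\mathcal B_f$. For such a $w$, apply Proposition~\ref{dense} with $C_0=0$, $e=F-S\nabla w$ and small $t,\eta$. We obtain $(\widetilde C,\widetilde f,\widetilde y)\in\mathcal X^0$ with $(\widetilde f,\widetilde y)$ arbitrarily close to $(f,w)$. Remark~\ref{rhs} and Theorem~\ref{generic}(a) now give (a).

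Let $S=\Id$ and $0\le f\in C^\infty_0(\Omega)$, $f\ne0$. The ball $\mathcal B_f$ contains a function with nonzero negative part: take a test function in its interior and subtract a small bump outside the support. So (a) implies (b). We can also choose $w$ above with $w^-\ne0$. Then $(f,w)$ violates \eqref{neg}. The failure of \eqref{neg} is an open condition in $H^{-1}(\Omega)\times H^1_0(\Omega)$, so (c) follows from Theorem~\ref{generic}(b).

Case~2: $N=2$ and $S=\Id$. Take the circuit of Lemma~\ref{planar} and put $R=\|w\|+2$. Apply Lemma~\ref{rough} to the circuit $(w,-R^2j,U)$, with $\eta=1/2$ and $t$ so small that $\|z\|\le1$. The function $u=w+z$ is a weak solution for $(\Id+B,f_0)$, where
\[
\langle f_0,\varphi\rangle=\int(\nabla u+r)\cdot\nabla\varphi+R^2\int(\nu_{-1}+\nu_1)\varphi .
\]
Since $\mu_{B,u}=0$, we have $(B,f_0,u)\in\mathcal X^0$. Moreover,
\[
\|u^-\|^2+\langle f_0,u^-\rangle\ge\tfrac12R^2-\|u\|>0 .
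\]
So \eqref{neg} fails, and (c) follows as in Case~1.

By Theorem~\ref{main}(b) there are $C_h\to B$ such that $u_h=Y_h(\Id+C_h,f_0)\to u$ strongly. Put $f=\nu_1$, and let $y$ be a weak cluster point of $y_h=Y_h(\Id+C_h,f)$. Then $(B,y)\in\mathcal X_f$. Test the equation for $u_h$ with $y_h$, test the equation for $y_h$ with $u_h$, and add. The skew-symmetric terms cancel, and in the limit
\[
2\int\nabla u\cdot\nabla y=\langle f_0,y\rangle+\int\nu_1u .
\]
We have $\int\nu_1y\ge\|y\|^2$ and $\int\nu_1u\ge1/2$. Therefore
\begin{align*}
R^2\int\nu_{-1}y&=\int(\nabla u-r)\cdot\nabla y-R^2\int\nu_1y-\int\nu_1u\\
&\le R\|y\|-R^2\|y\|^2-\tfrac12\le-\tfrac14 .
\end{align*}
Thus $y^-\ne0$. This is an open condition on $\mathcal X_f$, and Theorem~\ref{generic}(a) gives (b).
\end{proof}

\begin{remark}\label{strict}
In the plane \eqref{LEI} is strictly stronger than \eqref{EI}, so the two cases of Theorem~\ref{main} are really different. Apply Lemma~\ref{rough} to the circuit $(w^3,j,U)$, with $w,j,U$ from Lemma~\ref{planar}. The resulting function $y\in D(B)$ is a weak solution for $\Id+B$ and a suitable $f\in H^{-1}(\Omega)$. By \eqref{pads}, $\int w^3q_{\mathbf k}=6\cdot4^{-n}\xi_{\mathbf k}$. So \eqref{mu} and \eqref{tele} give
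\[
\mu_{B,y}(\phi)=-6\lim_{n\to\infty}\sum_{|\mathbf k|=n}4^{-n}\gamma_{\mathbf k}\,\xi_{\mathbf k}\,\phi(T_{\mathbf k}p_0).
\]
For $\phi=1$ the sum vanishes by the symmetry $\mathbf k\mapsto-\mathbf k$. If $\phi\ge0$ equals $1$ on $T_1\D^*$ and $0$ on $T_{-1}\D^*\cup T_0\D^*$, then $\mu_{B,y}(\phi)=-3/4$. Thus $y$ satisfies the energy equality, but by Theorem~\ref{main}(a) it is not a finite element limit.
\end{remark}

\section{The Discretized OCP and its Asymptotic Analysis}\label{S6}

Let $y_d\in L^2(\Omega)$ and $f\in H^{-1}(\Omega)$. Let $\mathfrak A_{ad}$ be a nonempty set of matrices $S+C$, with $S\in\mathfrak M_\alpha^\beta$ and $C\in\Lsk$, which is compact in $L^2$. The admissible sets of \cite{HK,HKW} have this property. For a tolerance $\delta_h\ge0$ put
\[
\mathfrak A_h=\big\{\Pi_hA+B:\ A\in\mathfrak A_{ad},\ B\in\Lsk\text{ piecewise constant},\ \|B\|_2\le\delta_h\big\},
\]
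and consider the discrete problem
\begin{equation}\label{ocph}
\text{Minimize } I(A_h,y_h)\quad\text{subject to}\quad A_h\in\mathfrak A_h,\quad y_h=Y_h(A_h,f).
\end{equation}
It has a solution, since $\mathfrak A_h$ is compact. Let $\Xi_{dis}$ be the set of pairs $(A,y)$ such that $A\in\mathfrak A_{ad}$ and $y$ is a dissipative solution for $(A,f)$. It is nonempty by Theorem~\ref{main}(a). Cluster points of pairs are taken in the strong topology of $L^2$ for the controls and the weak topology of $H^1_0(\Omega)$ for the states.

\begin{theorem}\label{control}
\begin{enumerate}
\item[(a)] There is a sequence $\delta^0_h\to0$, depending on the data and the meshes, with the following property. If $\delta_h\ge\delta_h^0$ and $\delta_h\to0$, then the minimal values of \eqref{ocph} converge to
\begin{equation}\label{lim}
\min_{(A,y)\in\Xi_{dis}}\big\{I(A,y)+[y,y]_C\big\}.
\end{equation}
The optimal pairs of \eqref{ocph} are relatively compact, and each of their cluster points solves \eqref{lim}.
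\item[(b)] Let $N\ge2$ and $\delta_h=0$. There exist $C\in\Lsk$, $y_d\in L^2(\Omega)$ and $0\le f\in C^\infty_0(\Omega)$ with the following property. For $\mathfrak A_{ad}=\{\Id+tC:0\le t\le1\}$, along a subsequence of the meshes, every cluster point of the optimal pairs of \eqref{ocph} has a non-variational state.
\end{enumerate}
\end{theorem}

\begin{proof}
The functional $\mathcal J(v)=\|v-y_d\|_2^2+\langle f,v\rangle$ is sequentially weakly continuous on $H^1_0(\Omega)$. By \eqref{stab} it equals the cost in \eqref{ocph}, and by \eqref{energy} it equals the cost in \eqref{lim}.

(a) Let $m\ge0$ be the infimum in \eqref{lim}. Apply Theorem~\ref{main}(b) to the members of a minimizing sequence and take a diagonal sequence. We obtain $A^h\in\mathfrak A_{ad}$ and piecewise constant $B_h\in\Lsk$ with
\[
\delta_h^0:=\|B_h\|_2\to0,\qquad\mathcal J\big(Y_h(\Pi_hA^h+B_h,f)\big)\to m .
\]
So the upper limit of the minimal values of \eqref{ocph} is at most $m$ when $\delta_h\ge\delta_h^0$. If also $\delta_h\to0$, the optimal pairs are relatively compact, by \eqref{stab} and the compactness of $\mathfrak A_{ad}$. By Theorem~\ref{main}(a), each cluster point $(A,y)$ lies in $\Xi_{dis}$. Since $\mathcal J(y)\le m$, it is a minimizer, and the minimal values converge to $m$.

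(b) Take $C$, $f$, $y$ and the subsequence from Theorem~\ref{wrong}(b), and put $y_d=-My^-$. Then
\[
\mathcal J(v)-\|y_d\|_2^2=\|v\|_2^2+\langle f,v\rangle+2M\int v\,y^- .
\]
This is nonnegative for $v\ge0$, and negative for $v=y$ if $M$ is large. Along the subsequence, every cluster point $v$ of the optimal states satisfies $\mathcal J(v)\le\mathcal J(y)$. Hence $v^-\ne0$, and by \eqref{neg} the state $v$ is not variational.
\end{proof}

\begin{remark}
The admissible set in (b) belongs to the class of \cite{HKW}: take there $\alpha=\beta=1$, $A^*=C$ and $Q=\{tC:0\le t\le1\}$. Part (a) shows that the discretization changes \eqref{ocp} in two ways. It discards the states that are not dissipative, among them all those with $[y,y]_C<0$. It also adds the singular energy $[y,y]_C$ to the cost of the remaining ones.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} H.~Antil and A.~J.~Salgado, \emph{Approximation of elliptic equations with BMO coefficients}, arXiv:1408.0724.

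\bibitem{BS} D.~Braess and J.~Sch\"oberl, \emph{Equilibrated residual error estimator for edge elements}, Math. Comp. \textbf{77} (2008), 651--672.

\bibitem{BC} M.~Briane and J.~Casado-D\'{\i}az, \emph{Two-dimensional div-curl results: application to the lack of nonlocal effects in homogenization}, Comm. Partial Differential Equations \textbf{32} (2007), 935--969.

\bibitem{CS} M.~Camar-Eddine and P.~Seppecher, \emph{Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci. \textbf{12} (2002), 1153--1176.

\bibitem{Gu} J.-L.~Guermond, \emph{Finite-element-based Faedo--Galerkin weak solutions to the Navier--Stokes equations in the three-dimensional torus are suitable}, J. Math. Pures Appl. \textbf{85} (2006), 451--464.

\bibitem{Gus} W.~Gustin, \emph{Boxing inequalities}, J. Math. Mech. \textbf{9} (1960), 229--239.

\bibitem{HK0} T.~Horsin and P.~I.~Kogut, \emph{Optimal $L^2$-control problem in coefficients for a linear elliptic equation}, arXiv:1306.2513.

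\bibitem{HK} T.~Horsin and P.~I.~Kogut, \emph{Optimal $L^2$-control problem in coefficients for a linear elliptic equation. I. Existence result}, Math. Control Relat. Fields \textbf{5} (2015), 73--96.

\bibitem{HKW} T.~Horsin, P.~I.~Kogut and O.~Wilk, \emph{Optimal $L^2$-control problem in coefficients for a linear elliptic equation. II. Approximation of solutions and optimality conditions}, arXiv:1510.08671.

\bibitem{KSVW} R.~V.~Kohn, H.~Shen, M.~S.~Vogelius and M.~I.~Weinstein, \emph{Cloaking via change of variables in electric impedance tomography}, Inverse Problems \textbf{24} (2008), 015016.

\bibitem{SZ} L.~R.~Scott and S.~Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp. \textbf{54} (1990), 483--493.

\bibitem{Su} M.~D.~Surnachev, \emph{On the uniqueness of a solution to a stationary convection-diffusion equation with a generalized divergence-free drift}, arXiv:1706.00389.

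\bibitem{WY} S.~Wenger and R.~Young, \emph{Constructing H\"older maps to Carnot groups}, preprint, 2018.

\bibitem{Zh} V.~V.~Zhikov, \emph{Remarks on the uniqueness of a solution of the Dirichlet problem for second-order elliptic equations with lower-order terms}, Funct. Anal. Appl. \textbf{38} (2004), 173--183.

\end{thebibliography}

\end{document}
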